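# Learning to Cache From Neighbors' Caches: Tight Regret of Federated Caching and the Role of the Demand Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated caching, each small-cell Base Station (sBS) fits its cache to a window of its own demands while staying close to the average cache of its neighbors. Demands are never exchanged. This paper asks how much an sBS gains from its neighbors under this rule, when all sBSs sample a common popularity profile that varies arbitrarily in time. On every homogeneous network, the worst-case regret over $T$ slots is shown to be, up to universal constants,
$$\min\{T,\ C/\eta+\eta T(\kappa\tau+g(\tau)/\tau)\}$$
for every step size $\eta$ and every window length $\tau\le T/8$. Here, $C$ is the cache size, $\kappa\ge 1/C$ bounds the probability that two sBSs receive the same request, and $g(\tau)$ counts the returns of a random walk on the network. The upper bound holds on all networks. Consequently, neighbors give no gain in order unless a window is used. With the best window, a large ring is worth $\kappa^{-1/3}$ pooled sBSs, a planar grid $(\kappa\ln(e/\kappa))^{-1/2}$, and a complete graph $\kappa^{-1/2}$. Using the links of a ring in one direction only also gives $\kappa^{-1/2}$, and over long horizons no network does better.

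## I. Introduction

Storing popular files at small-cell Base Stations (sBSs) relieves the backhaul of a cellular network, provided that the popular files are known. A small cell sees few requests, and popularity changes while they are being collected. It is therefore attractive to let an sBS learn from its neighbors. Krishnendu et al. [1] proposed a federated rule for this purpose. Each sBS minimizes its cache miss over the last $\tau$ slots, plus $\lambda$ times the squared distance to the average cache of its neighbors. The rule was the best performer in their experiments, and its analysis was left open. The guarantees in [1] and in the later work [2] concern other strategies.

The rule has two devices for reducing noise, namely the window and the neighbors, and one might expect either to substitute for the other. The question asked here is *how many sBSs' worth of data an sBS obtains by seeing only its neighbors' caches, and how this number depends on the window*.

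For a single cache of size $C$, the minimax regret is $\Theta(\sqrt{CT})$ [3], [4]. Si Salem et al. [5] showed that the guarantee improves when each update uses a batch of diverse requests. Caching the most frequent files of a fixed window has linear regret [6]. For $\tau=1$, the federated rule is the projected decentralized subgradient method [7]. Analyses of this method and its relatives, including the recent [8] and the near-optimal regret bounds of [9], treat the network as a cost that grows as its spectral gap shrinks.

The closest work is that of Vogels, Hendrikx and Jaggi [10]. They measure the benefit of a network by an *effective number of neighbors*, for unconstrained smooth problems with a common data distribution. For unconstrained smooth strongly convex problems, Versini et al. [11] obtain a linear speedup in which the topology affects only higher-order terms. Windows have been studied as a means of tracking a moving optimum [12], and the trade-off between batch size and delay is familiar from [13]. These results do not cover caching, where the objective is linear and the optimum lies on the boundary of the feasible set. The answer there turns out to be different. The contributions are as follows.

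- A regret bound for the federated rule is derived on every network, directed or not. The network enters only through the return probabilities of a random walk, and no spectral gap is needed.
- A matching lower bound is proved on every homogeneous network, for every $\lambda$ and every $\tau\le T/8$ (Theorem III.1). It shows that neither the window nor the neighbors improve the order of the regret alone, although together they do.
- For the most diverse demands considered, the best regret per sBS on large networks is $C^{1/3}\sqrt T$ on a ring, $(C\ln(eC))^{1/4}\sqrt T$ on a planar grid, and $C^{1/4}\sqrt T$ on a complete graph, against $C^{1/2}\sqrt T$ in isolation. Thus the topology affects the leading term, however long the horizon.
- A version in which each sBS listens to a single neighbor is shown to be order-optimal among all networks and averaging weights over long horizons (Theorem III.3).

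## II. System Model

The network has $M$ sBSs and a library of $N$ files of unit size. Each cache holds $C$ files, where $C$ is an integer with $1\le C\le N/2$. In slot $t\ge1$, the sBSs share a popularity profile $p_t\in[0,1]^N$ with $\sum_f p_t(f)\le1$. The demand $d_{b,t}$ at sBS $b$ equals the unit vector of file $f$ with probability $p_t(f)$, and is zero with the remaining probability. Given the profiles, the demands are independent. For $t\le0$, set $p_t=d_{b,t}=0$.

The sequence $(p_t)$ is unknown, and is called *admissible* if
$$\|p_t\|^2\le\kappa\quad\text{for all }t,$$
where $\|\cdot\|$ is the Euclidean norm and $\kappa\in[1/C,1]$ is fixed. A small $\kappa$ means diverse demands. No cache has a hit rate above $\sqrt{C\kappa}$, so values of $\kappa$ far below $1/C$ are of little interest. The sequence $(p_t)$ may itself be random, which correlates the demands across time and sBSs. The upper bounds then apply conditionally on it.

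### A. Caching Policy

Coded caching allows fractions of files to be stored, so the set of caching strategies is
$$\mathcal C:=\Big\{\pi\in[0,1]^N:\sum_f\pi(f)\le C\Big\}.$$
The network is described by a row-stochastic matrix $W$, where $W_{bb'}$ is the weight that sBS $b$ gives to the cache of sBS $b'$. In [1], the weights are uniform over the neighbors. All sBSs start from the same arbitrary strategy $\pi_1\in\mathcal C$. With the window estimate
$$\hat d_{b,t}:=\frac1\tau\sum_{r=t-\tau}^{t-1}d_{b,r},$$
the federated rule [1, Algorithm 2] sets, for $t\ge2$,
$$\pi_{b,t}:=\arg\min_{\pi\in\mathcal C}\ \sum_f(1-\pi(f))\,\hat d_{b,t}(f)+\lambda\Big\|\pi-\sum_{b'}W_{bb'}\pi_{b',t-1}\Big\|^2 .$$
Let $\eta:=1/(2\lambda)$, and let $\mathcal P$ be the Euclidean projection onto $\mathcal C$. Completing the square gives
$$\pi_{b,t}=\mathcal P\Big(\sum_{b'}W_{bb'}\pi_{b',t-1}+\eta\,\hat d_{b,t}\Big).\tag{1}$$

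### B. Problem Statement

Fix a stationary distribution $\nu$ of $W$, taken to be uniform if $W$ is doubly stochastic. Let $\bar\pi_t:=\sum_b\nu_b\,\mathbb E\,\pi_{b,t}$. The average hit rate in slot $t$ is $\langle p_t,\bar\pi_t\rangle$. The worst-case regret per sBS is
$$R:=\sup_{(p_t)\text{ admissible}}\ \max_{u\in\mathcal C}\ \sum_{t=1}^T\langle p_t,u-\bar\pi_t\rangle .$$
On a vertex-transitive network, $\mathbb E\,\pi_{b,t}$ does not depend on $b$, so this is the regret of every individual sBS. The problem is to determine $R$ as a function of $\eta$, $\tau$ and $W$.

Throughout, $c$ is a positive universal constant that may change from line to line, and $\asymp$ denotes equality up to universal constant factors.

## III. Online Federated Caching

Unrolling (1) expresses a cache through the windows met by a random walk with transition matrix $W$. A walk that returns to an sBS within $\tau$ slots reads some of the same requests again. The following notions measure this effect.

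**Definition (Return count):** For an integer $k\ge1$,
$$g(k):=\sum_{j=0}^{k-1}\sum_b\nu_b\,(W^j)_{bb}\ \in[1,k].$$

**Definition (Homogeneous network):** The network is homogeneous if, for every $j$, the return probability $(W^j)_{bb}$ does not depend on $b$.

Every vertex-transitive network is homogeneous. Examples are rings, wrap-around square and hexagonal layouts, complete graphs, and directed rings. The main result follows, and is proved in Section VI.

**Theorem III.1.** *Let*
$$\rho(\tau):=\kappa\tau+\frac{g(\tau)}{\tau}.$$
*For every network and all $\eta>0$, $\tau\ge1$ and $T\ge1$,*
$$R\le\frac C\eta+\eta T\rho(\tau).\tag{2}$$
*If the network is homogeneous and $\tau\le T/8$, then for all $\eta>0$,*
$$R\ge c\,\min\Big\{T,\ \frac C\eta+\eta T\rho(\tau)\Big\}.\tag{3}$$

Since $R\le T$, the two bounds match. To interpret them, consider a controller that sees the raw demands of $m$ sBSs. Their average has second moment at most $\kappa+1/m$, so online gradient ascent [14] has regret at most
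$$\sqrt{2CT(\kappa+1/m)}.\tag{4}$$
A regret of order $\sqrt{CT/m}$ thus corresponds to pooling $m$ sBSs.

**Definition (Cooperation gain):** $\Gamma:=\max_{\tau\ge1}1/\rho(\tau)$.

**Corollary III.2.** *On a homogeneous network with $T\ge16C$,*
$$\inf_{\eta>0,\ \tau\le T/8}R\ \asymp\ \sqrt{CT/\Gamma}.$$

*Proof:* The minimum of the right side of (2) over $\eta$ is $2\sqrt{CT\rho(\tau)}$. Since $\rho(1)\le2$, the best window satisfies $\tau\le2/\kappa\le T/8$, and $\sqrt{CT/\Gamma}\le T$. Now apply (2) and (3). ∎

The three terms in the theorem have separate causes. The term $C/\eta$ is the cost of leaving the initial cache, $\eta T\kappa\tau$ is the cost of reacting late, and $\eta Tg(\tau)/\tau$ is the cost of sampling noise.

Without neighbors, $W=I$ and $g(\tau)=\tau$, so the window does not reduce the noise term. Without a window, $\rho(1)=1+\kappa$ on every network, so even a complete graph gives regret of order $\sqrt{CT}$. The noise term is small only when the walk meets many different windows before their contents expire.

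### A. Algorithm for One-Way Federated Caching

The theorem suggests choosing $W$ so that the walk rarely returns. Fast mixing is not required. The extreme choice passes the caches around a cycle, as incremental gradient methods do with their iterate [15].

> **Algorithm 1: One-way federated caching**
>
> 1. Number the sBSs modulo $M$ along a cycle.
> 2. Set $\tau=\lceil\kappa^{-1/2}\rceil$ and $\eta=\sqrt{C/\big(T(3\sqrt\kappa+1/M)\big)}$.
> 3. In each slot $t\ge2$, sBS $b$ receives $\pi_{b-1,t-1}$ and caches $\pi_{b,t}=\mathcal P(\pi_{b-1,t-1}+\eta\hat d_{b,t})$.

Here $g(\tau)=\lceil\tau/M\rceil$, so $\rho(\tau)\le3\sqrt\kappa+1/M$. By (2), whenever $M\ge\kappa^{-1/2}$, every sBS has regret at most
$$4\,\kappa^{1/4}\sqrt{CT}.\tag{5}$$

### B. Arbitrary Networks: Analysis and Guarantees

One may hope to improve on (5) through hubs, unequal weights or other irregular designs. The next theorem, proved in Section VII, rules this out.

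**Theorem III.3.** *Let $T\ge C^3$. For every $M$, every row-stochastic $W$, every $\eta>0$ and every $\tau\le T/8$,*
$$R\ge c\,\kappa^{1/4}\sqrt{CT}.$$

By (4), pooling raw demands gives a gain of order $1/\kappa$ in a large network. The federated rule can attain the square root of this gain, and no more.

## IV. Results for Standard Topologies

Consider the simple random walk on a ring ($d=1$) or a square torus ($d=2$). A standard estimate gives $(W^j)_{bb}\asymp(j+1)^{-d/2}+1/M$ for even $j$. For odd $j$, the return probability is at most that for $j-1$. On the complete graph,
$$(W^j)_{bb}=\frac1M+\Big(1-\frac1M\Big)\Big(\frac{-1}{M-1}\Big)^j.$$
Summing these expressions and minimizing $\rho$ gives the following orders. The last column is for $\kappa=1/C$ and $M\ge\sqrt C$.

| Network | $g(\tau)$ | A best window | Gain $\Gamma$ | Best regret |
|---|---|---|---|---|
| Isolated sBSs | $\tau$ | $1$ | $1$ | $C^{1/2}\sqrt T$ |
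| Two-way ring | $\sqrt\tau+\tau/M$ | $\kappa^{-2/3}$ | $\min\{M,\kappa^{-1/3}\}$ | $C^{1/3}\sqrt T$ |
| Square torus | $\ln(e\tau)+\tau/M$ | $\sqrt{\ln(e/\kappa)/\kappa}$ | $\min\{M,(\kappa\ln(e/\kappa))^{-1/2}\}$ | $(C\ln(eC))^{1/4}\sqrt T$ |
| Complete graph | $1+\tau/M$ | $\kappa^{-1/2}$ | $\min\{M,\kappa^{-1/2}\}$ | $C^{1/4}\sqrt T$ |
| One-way ring | $1+\tau/M$ | $\kappa^{-1/2}$ | $\min\{M,\kappa^{-1/2}\}$ | $C^{1/4}\sqrt T$ |

A planar layout is within a logarithmic factor of the complete graph. On a large ring, ignoring one of the two neighbors *reduces* the best regret by a factor of order $\kappa^{-1/12}$. Because (3) holds for every tuning with $\tau\le T/8$, this is a separation between the two policies themselves.

## V. Remarks and Future Directions

The worst-case regret of the federated caching rule was determined on homogeneous networks, and the best order over all networks was identified. The window is what allows an sBS to benefit from its neighbors, and the relevant feature of the network is its return count.

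The constants in the lower bounds are small and were not optimized, so the results describe scaling and do not predict the outcome of a small experiment. The model has equal file sizes, at most one request per sBS in a slot, and a common popularity profile. Profiles that differ across sBSs are not covered, and they may favor slower transport than Algorithm 1 uses. Other remaining questions are the effect of unequal weights within the window, and whether (3) holds without homogeneity.

## VI. Proof of Theorem III.1

The proof follows the caches along a random walk that runs backward in time. This device is standard for noisy averaging dynamics, including dynamics with a reflecting wall [16]. Lemma VI.1(b) is the usual telescoping argument [14], and the range estimate in Lemma VI.2 is also classical. The steps specific to caching are Lemma VI.1(a), (c) and (d), which eliminate the multiplier of the cache constraint.

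### A. Caches Along a Backward Walk

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary Markov chain, independent of the demands, with marginal $\nu$ and
$$\Pr(X_{t-1}=b'\mid X_t=b,X_{t+1},\ldots)=W_{bb'}.$$
Define
$$x_t:=\pi_{X_t,t},\qquad h_t:=\hat d_{X_t,t},\qquad D_{s,t}:=\sum_{i=s+1}^th_i,\qquad \hat p_t:=\frac1\tau\sum_{r=t-\tau}^{t-1}p_r.$$
Then $\mathbb Ex_t=\bar\pi_t$ and $\mathbb E[h_t\mid X]=\hat p_t$. Let $\mathcal G_t$ be the $\sigma$-field generated by all demands and by $(X_i)_{i\ge t}$, so that $\mathcal G_t\subseteq\mathcal G_{t-1}$. Equation (1) becomes
$$x_t=\mathcal P\big(\mathbb E[x_{t-1}\mid\mathcal G_t]+\eta h_t\big).\tag{6}$$
Inequalities between vectors are coordinatewise.

**Lemma VI.1.** *Let $1\le s\le t$ and $u\in\mathcal C$. For files $f\ne f'$, let $Z_t:=x_t(f)+1-x_t(f')$. Then:*

*(a) $x_t\le\mathbb E[x_s+\eta D_{s,t}\mid\mathcal G_t]$, and hence $\bar\pi_t\le\bar\pi_s+\eta\sum_{i=s+1}^t\hat p_i$.*

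*(b) $\sum_{i=s+1}^t\mathbb E\langle h_i,u-x_i\rangle\le C/\eta$.*

*(c) $\mathbb EZ_t\ge\mathbb E\big[\mathbf 1\{D_{s,t}(f')=0\}\min\{1,Z_s+\eta D_{s,t}(f)\}\big]$.*

*(d) $\mathbb EZ_t\ge\mathbb E\min\{1,\eta D_{s,t}(f)\}-\eta\,\mathbb ED_{s,t}(f')$.*

*Proof:* The case $s=t$ is immediate, so let $s<t$. Put $y_i:=\mathbb E[x_{i-1}\mid\mathcal G_i]$. The optimality conditions for (6) give a number $\theta_i\ge0$, common to all files, such that
$$x_i(f)=\min\big\{1,\max\{0,\ y_i(f)+\eta h_i(f)-\theta_i\}\big\}.\tag{7}$$
Thus $x_i\le y_i+\eta h_i$, and iteration gives (a).

The projection satisfies $\langle y_i+\eta h_i-x_i,u-x_i\rangle\le0$. Hence
$$2\eta\langle h_i,u-x_i\rangle\le\|y_i-u\|^2-\|x_i-u\|^2.$$
By Jensen's inequality, $\mathbb E\|y_i-u\|^2\le\mathbb E\|x_{i-1}-u\|^2$. Summing over $i$ and using $\|x_s-u\|^2\le2C$ gives (b).

Next, $Z_i\ge0$ always, and $Z_i\ge1$ if $x_i(f)=1$ or $x_i(f')=0$. In the remaining case, (7) gives
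$$x_i(f)\ge y_i(f)+\eta h_i(f)-\theta_i,\qquad x_i(f')\le y_i(f')+\eta h_i(f')-\theta_i,$$
and $\theta_i$ cancels on subtraction. Therefore $Z_i\ge\varphi_i(\mathbb E[Z_{i-1}\mid\mathcal G_i])$ for either of the choices
$$\varphi_i(z)=\mathbf 1\{h_i(f')=0\}\min\{1,z+\eta h_i(f)\},\qquad \varphi_i(z)=\min\{1,z+\eta h_i(f)-\eta h_i(f')\}.$$
Let $\Psi_i:=\varphi_t\circ\cdots\circ\varphi_{i+1}$, with $\Psi_t$ the identity. These maps are concave and nondecreasing, and $\Psi_{i-1}$ is $\mathcal G_i$-measurable. The conditional Jensen inequality gives
$$\mathbb E\Psi_i(Z_i)\ge\mathbb E\Psi_{i-1}\big(\mathbb E[Z_{i-1}\mid\mathcal G_i]\big)\ge\mathbb E\Psi_{i-1}(Z_{i-1}).$$
Thus $\mathbb EZ_t\ge\mathbb E\Psi_s(Z_s)$.

With the first choice and $z\ge0$, the value $\Psi_s(z)$ is nonnegative, and equals $\min\{1,z+\eta D_{s,t}(f)\}$ when $D_{s,t}(f')=0$. This gives (c). With the second choice, induction gives $\Psi_s(z)\ge\min\{1,z+\eta D_{s,t}(f)\}-\eta D_{s,t}(f')$, which proves (d). ∎

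### B. Proof of the Upper Bound

Set $p_t=0$ for $t>T$, and run the rule until slot $T+\tau$. Expanding the windows in Lemma VI.1(b) gives
$$\frac1\tau\sum_{s=1}^T\sum_{j=1}^\tau\Big(\langle p_s,u\rangle-\mathbb E\langle d_{X_{s+j},s},x_{s+j}\rangle\Big)\le\frac C\eta.\tag{8}$$
The vector $d_{X_{s+j},s}$ is nonnegative and $\mathcal G_{s+j}$-measurable. By Lemma VI.1(a),
$$\mathbb E\langle d_{X_{s+j},s},x_{s+j}\rangle\le\mathbb E\langle d_{X_{s+j},s},x_s\rangle+\eta\sum_{i=s+1}^{s+j}\mathbb E\langle d_{X_{s+j},s},h_i\rangle.$$
The first term equals $\langle p_s,\bar\pi_s\rangle$, because the demands of slot $s$ are independent of the walk and of the caches of slot $s$.

For the second term, condition on $X$. Two demands with different (sBS, slot) indices have expected inner product of the form $\langle p_s,p_r\rangle\le\kappa$. The window $h_i$ contains $d_{X_{s+j},s}$ itself only if $X_i=X_{s+j}$, and then with weight $1/\tau$. Hence
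$$\sum_{i=s+1}^{s+j}\mathbb E\langle d_{X_{s+j},s},h_i\rangle\le\sum_{i=s+1}^{s+j}\Big(\kappa+\frac{\Pr(X_i=X_{s+j})}\tau\Big)=j\kappa+\frac{g(j)}\tau\le\rho(\tau).$$
Substitution in (8) proves (2). ∎

### C. The Requests Seen by the Walk

For an interval $(s,s+L]$ of $L$ slots, write $D:=D_{s,s+L}=\sum_{b,r}w_{b,r}\,d_{b,r}$, where
$$w_{b,r}:=\frac1\tau\,\#\{i\in(s,s+L]:\ X_i=b,\ r<i\le r+\tau\}.$$
The weights depend only on $X$ and sum to $L$. Let $S$ be the number of nonzero weights, and let $Q:=\sum_{b,r}w_{b,r}^2$. Their laws do not depend on $s$. Define the effective sample size
$$n(L):=\frac{L\tau}{g(\min\{L,\tau\})}.$$
It satisfies $n(1)=\tau$, $n(L)\ge L$, and $n(L+1)\le2n(L)$.

**Lemma VI.2.** *On every network, $S\le L\tau$ and*
$$\mathbb E\|D-\mathbb ED\|^2\le\mathbb EQ\le\frac{2L^2}{n(L)},\qquad \operatorname{Var}D(f)\le\frac{2g(\tau)}\tau\,\mathbb ED(f).$$
*On a homogeneous network, $\mathbb ES\le8n(L)$.*

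*Proof:* Each slot contributes at most $\tau$ nonzero weights, so $S\le L\tau$.

Let $k=\min\{L,\tau\}$. For fixed $r$, the slots counted in the weights $w_{b,r}$ form an interval $I_r$ of at most $k$ slots, and $\sum_bw_{b,r}=|I_r|/\tau$. Thus
$$\mathbb E\sum_bw_{b,r}^2=\frac1{\tau^2}\sum_{i,i'\in I_r}\Pr(X_i=X_{i'})\le\frac{2g(k)}\tau\cdot\frac{|I_r|}\tau.$$
Summing over $r$ gives the bound on $\mathbb EQ$. Since $\mathbb E[D\mid X]$ is deterministic,
$$\operatorname{Var}D(f)\le\sum_rp_r(f)\,\mathbb E\sum_bw_{b,r}^2.$$
Both variance bounds follow.

Finally, let the network be homogeneous, and let $V$ be the number of sBSs visited in $k$ consecutive steps. Starting at its first visit, each of them receives an expected $g(k)$ visits in $k$ steps. All these visits fall within $2k$ steps, so $g(k)\,\mathbb EV\le2k$. Cover $(s,s+L]$ by at most $2L/k$ intervals of length $k$. In each, a visited sBS contributes at most $2\tau$ nonzero weights. Hence
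$$\mathbb ES\le\frac{2L}k\cdot2\tau\cdot\frac{2k}{g(k)}=8n(L).\qquad∎$$

The following inequality is also used. For $Y\ge0$ with positive mean, Cauchy–Schwarz gives
$$\mathbb E\min\{1,Y\}\ge\mathbb E\frac Y{1+Y}\ge\frac{(\mathbb EY)^2}{\mathbb EY+\mathbb EY^2}.\tag{9}$$

### D. Four Demand Patterns

In this subsection, $T\ge8\tau$ and the network is arbitrary. Choose disjoint sets $A$ and $B$ of $C$ files each, such that $\pi_1(f')\le\pi_1(f)$ for all $f'\in A$ and $f\in B$. Match each $f\in B$ with a distinct $f'\in A$. Every pair then has $Z_1\ge1$. Put
$$H_t:=\sum_{f'\in A}(1-\bar\pi_t(f')),\qquad J_t:=\sum_{f\in B}\bar\pi_t(f).$$
The cache constraint and the definition of $Z_t$ give
$$J_t\le H_t,\qquad\sum_{\text{pairs}}\mathbb EZ_t=H_t+J_t.\tag{10}$$

**Lemma VI.3 (Initial cache).** $R\ge c\min\{T,C/\eta\}$.

*Proof:* Take $p_t=\mathbf 1_A/C$ and $u=\mathbf 1_A$. The regret in slot $t$ is $H_t/C\ge0$. Since $H_1\ge C/2$, Lemma VI.1(a) gives $H_t\ge C/2-\eta(t-1)$. This is at least $C/4$ for $t\le1+C/(4\eta)$. ∎

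**Lemma VI.4 (Sampling noise).** *For every $L\ge1$ and $\sigma\ge\max\{C,\mathbb ES\}$,*
$$R\ge cT\,\frac C\sigma\,\min\Big\{1,\ \frac{\eta L}\sigma,\ \frac{n(L)}\sigma\Big\}.$$

*Proof:* Let $a:=1/(8\sigma)$. Take the constant profile equal to $a$ on $A$, $a/2$ on $B$, and zero elsewhere. It is admissible because $\sigma\ge C$. By (10), the regret against $\mathbf 1_A$ in slot $t$ is
$$aH_t-\frac a2J_t\ge\frac a4\sum_{\text{pairs}}\mathbb EZ_t\ge0.\tag{11}$$
Fix a pair. For $t\le L+1$, Lemma VI.1(c) with $s=1$ gives $\mathbb EZ_t\ge1-a\,\mathbb ES\ge7/8$.

For $t\ge L+\tau$, take $s=t-L$. All demands with nonzero weight then belong to slots $r\ge1$. By Markov's inequality, with probability at least $1/2$ the walk satisfies both $S\le4\sigma$ and $Q\le8L^2/n(L)$. Given such a walk, the event $D(f')=0$ has probability $(1-a)^S\ge1/2$.

Given this event as well, the $S$ demands independently request $f$ with probability
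$$a':=\frac a{2(1-a)}\ge\frac1{16\sigma}.$$
So $Y:=\eta D(f)$ has conditional mean $\eta a'L$ and conditional variance at most $\eta^2a'Q$. By (9), the conditional mean of $\min\{1,Y\}$ is at least
$$\Big(1+\frac1{\eta a'L}+\frac Q{a'L^2}\Big)^{-1}\ge\Big(1+\frac{16\sigma}{\eta L}+\frac{128\sigma}{n(L)}\Big)^{-1}.$$
By Lemma VI.1(c), $\mathbb EZ_t$ is at least a quarter of this quantity. Fewer than $\tau$ slots are omitted by the two ranges of $t$. Summing (11) completes the proof. ∎

**Lemma VI.5 (Short bursts).** *If $\eta g(\tau)/\tau\le1$, then*
$$R\ge cT\min\{1,\eta\kappa\tau\}\,\min\{1,C/(\eta\tau)\}.$$

*Proof:* The files of $B$ will be requested in bursts that end before the rule reacts. Set
$$\ell=\Big\lceil\frac\tau{512}\Big\rceil,\quad q=\frac12\min\Big\{\kappa,\frac1{\eta\tau}\Big\},\quad k=128\lceil qC\rceil,\quad P=k\tau,\quad a=\frac{4q\ell}P,\quad\mu=\eta q\ell\le1.$$
Each file of $A$ has popularity $a$ in every slot. The *cycles* of the $j$-th file of $B$ are the intervals $[t_0,t_0+P-1]\subseteq[1,T]$ with $t_0\equiv1+j\tau\pmod P$. This file has popularity $q$ in the first $\ell$ slots of each cycle, and zero otherwise. No other file is requested.

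At most $C/k+1$ files are in a burst at once, so the total popularity is at most $5qC/k+q<1$. Each entry is at most $q\le\kappa$. The sequence is therefore admissible. By (10), its regret against $\mathbf 1_A$ is at least
$$\sum_{\text{pairs}}\ \sum_{t=1}^T\Big[\frac a4\,\mathbb EZ_t+\frac a2\,\bar\pi_t(f)-p_t(f)\,\bar\pi_t(f)\Big].\tag{12}$$
Fix a pair, and a cycle starting at $t_0$.

*First term.* Let $2\tau\le t-t_0\le P/32$. The burst has passed completely through the window, so $Y:=\eta D_{t_0,t}(f)$ has mean $\mu$. Its variance is at most $2\mu$ by Lemma VI.2 and the hypothesis. Hence (9) gives $\mathbb E\min\{1,Y\}\ge\mu/4$. Also,
$$\eta\,\mathbb ED_{t_0,t}(f')\le\eta aP/32=\mu/8.$$
Lemma VI.1(d) yields $\mathbb EZ_t\ge\mu/8$. There are at least $P/64$ such slots, so the first term of (12) contributes at least $q\ell\mu/512$ in this cycle.

*Third term.* For $0\le i<\ell$, Lemma VI.1(a) gives
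$$\bar\pi_{t_0+i}(f)\le\bar\pi_{t_0}(f)+\frac{\eta q\,i(i+1)}{2\tau}\le\bar\pi_{t_0}(f)+\frac\mu{1024}.$$
So the burst subtracts at most $q\ell\,\bar\pi_{t_0}(f)+q\ell\mu/1024$.

*Second term.* Suppose the cycle is not the first. Since $\hat p_i(f)=0$ for $t_0-P/2<i\le t_0$, Lemma VI.1(a) gives $\bar\pi_t(f)\ge\bar\pi_{t_0}(f)$ in the $P/2$ slots before $t_0$. These slots contribute at least $(aP/4)\bar\pi_{t_0}(f)=q\ell\,\bar\pi_{t_0}(f)$. They are disjoint for different cycles.

Each pair has at least $T/P-2$ cycles. Using $\bar\pi_{t_0}(f)\le1$ for the first one gives
$$R\ge Cq\ell\Big(\frac{\mu T}{1024P}-2\Big).$$
Let $\beta:=qC/\lceil qC\rceil$, so that $\mu/P\ge2^{-16}\beta\eta/C$. If $\mu T\ge4096P$, the last display gives $R\ge c\beta\,\eta q\tau\,T$. Otherwise $C/\eta\ge2^{-28}\beta T$, and Lemma VI.3 gives $R\ge c\beta T$.

Finally, $\eta q\tau=\frac12\min\{1,\eta\kappa\tau\}$, and $\kappa C\ge1$ implies $\beta\ge\frac14\min\{1,C/(\eta\tau)\}$. The claim follows in both cases. ∎

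From now on, let $K:=10^6$.

**Lemma VI.6 (Alternation).** *Suppose that $\eta\tau\ge KC$, and that some $L\ge1$ satisfies $n(L)\ge KC$ and $\eta(L-1)\le C/K$. Then $R\ge cT$.*

*Proof:* First, $L\le\tau/K$. For $L=1$, this follows from $\tau=n(1)\ge K$. For $L\ge2$, it follows from $L\le2C/(K\eta)\le2\tau/K^2$.

Let $m:=\lceil2\tau/3\rceil$ and $j:=\lfloor T/(2m)\rfloor\ge5$. Use $2j$ phases of length $m$, in which the profile alternates between $\mathbf 1_A/C$ and $\mathbf 1_B/C$. The profile is zero afterwards. The cache $\mathbf 1_A$ collects $jm$ hits.

Consider any phase after the first, say one that requests $B$. The other case is symmetric. In the first $0.4\tau$ slots of the phase, at least $0.6\tau$ slots of the window belong to the previous phase. Thus $\hat p_t\ge0.6/C$ on $A$, $\hat p_t\le0.4/C$ on $B$, and $\hat p_t=0$ elsewhere. Consequently,
$$\langle\hat p_t,\mathbf 1_A-y\rangle\ge\frac1{5C}\sum_{f\in B}y(f)\qquad\text{for all }y\in\mathcal C.\tag{13}$$

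Divide the beginning of the phase into $\lfloor0.4\tau/L\rfloor$ consecutive blocks of length $L$. For a block $I=[s,s+L-1]$, let $D=\sum_{i\in I}h_i$. Lemma VI.1(a) gives
$$\sum_{i\in I}\mathbb E\langle h_i,x_i\rangle\le\mathbb E\langle D,x_s\rangle+\mathbf 1\{L>1\}\,\eta\,\mathbb E\|D\|^2.$$
Since $\|x_s\|\le\sqrt C$ and $\|\mathbb ED\|\le L/\sqrt C$, Lemma VI.2 implies
$$\mathbb E\langle D,x_s\rangle\le\langle\mathbb ED,\bar\pi_s\rangle+L\sqrt{2/K},\qquad\mathbb E\|D\|^2\le2L^2/C.$$
For $L>1$, the hypothesis gives $2\eta L^2/C\le4L/K$. Together with (13), these bounds yield
$$\sum_{i\in I}\mathbb E\langle h_i,\mathbf 1_A-x_i\rangle\ge L\Big(\frac{J_s}{5C}-\sqrt{\frac2K}-\frac4K\Big).$$
The hit rate in slot $i\in I$ is $J_i/C$, and $J_i\le J_s+C/K$ by Lemma VI.1(a). Therefore
$$\sum_{i\in I}\frac{J_i}C\le5\sum_{i\in I}\mathbb E\langle h_i,\mathbf 1_A-x_i\rangle+\frac L{100}.$$

Sum over the blocks and apply Lemma VI.1(b). The expected number of hits in the blocks is at most $5C/\eta+0.004\tau$. At most $m-0.4\tau+L$ slots of the phase remain. The whole phase thus has at most
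$$\Big(\frac4{15}+0.004+\frac7K\Big)\tau\le0.41m$$
expected hits. Allowing $m$ hits in the first phase,
$$R\ge jm-m-0.41(2j-1)m\ge0.06\,jm\ge0.015\,T.\qquad∎$$

### E. Proof of the Lower Bound

Let the network be homogeneous. Lemma VI.4 with $\sigma=8n(L)$ gives
$$R\ge cT\min\{1,\eta L/n(L)\}\qquad\text{whenever }C\le n(L)\le2KC.\tag{14}$$
By Lemma VI.3, it suffices to prove the two bounds
$$R\ge cT\min\{1,\eta g(\tau)/\tau\},\qquad R\ge cT\min\{1,\eta\kappa\tau\}.\tag{15}$$

*Case 1: $\eta\tau\ge KC$.* Let $L$ be the least integer with $n(L)\ge KC$. If $\eta(L-1)\le C/K$, Lemma VI.6 gives $R\ge cT$. Otherwise $L\ge2$ and $n(L)\le2n(L-1)<2KC$. Then $\eta L/n(L)\ge1/(2K^2)$, and (14) gives $R\ge cT$.

*Case 2: $\eta\tau<KC$ and $n(\tau)\le KC$.* Let $L$ be the least integer with $L\ge\tau$ and $n(L)\ge C$. Then $n(L)\le KC$ and $L/n(L)=g(\tau)/\tau$, so (14) is the first bound in (15). If $\eta g(\tau)/\tau>1$, it implies the second. Otherwise, the second follows from Lemma VI.5.

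*Case 3: $\eta\tau<KC$ and $n(\tau)>KC$.* Now $g(\tau)/\tau=\tau/n(\tau)<\tau/(KC)$, which is at most both $\kappa\tau$ and $1/\eta$. Lemma VI.5 gives the second bound in (15), which implies the first.

This proves (3), and hence the theorem. ∎

## VII. Proof of Theorem III.3

Lemmas VI.3–VI.6 hold on every network. Apply Lemma VI.4 with $L=\lceil C/\tau\rceil$ and $\sigma=L\tau\in[C,C+\tau]$. Since $n(L)\ge L$, this gives
$$R\ge cT\,\frac{\min\{1,\eta\}}\tau\qquad\text{whenever }\tau\le KC.\tag{16}$$
The assumption $T\ge C^3$ implies $T/C\ge\kappa^{1/4}\sqrt{CT}$.

If $\tau\ge KC$ and $\eta\tau\ge KC$, Lemma VI.6 with $L=1$ gives $R\ge cT$, which suffices. Assume from now on that at least one of these two inequalities fails.

If $\eta>1$, then $\tau<KC$, and (16) gives $R\ge cT/C$, which also suffices.

If $\eta\le1$, then $\eta\tau<KC$ and $\eta g(\tau)/\tau\le1$. Use Lemma VI.5 when $\tau\ge\kappa^{-1/2}$, and (16) when $\tau<\kappa^{-1/2}\le C$. In both cases, $R\ge cT\min\{1,\eta\sqrt\kappa\}$. Combining this with Lemma VI.3 gives
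$$R\ge c\min\Big\{T,\ \frac C\eta+\eta T\sqrt\kappa\Big\}\ge c\,\kappa^{1/4}\sqrt{CT}.\qquad∎$$
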